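# How Far Can SGD Travel? Anisotropy Sets the Speed under $\beta$-Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for nonconvex stochastic gradient descent (SGD) often begin by confining the iterates to a ball around the initialization. Under $\beta$-heavy-tailed noise, the known squared radius contains the product $(\sum_t\eta_t)(\sum_t\eta_t^2)$. This allows constant-step SGD to move away at a positive speed, even on a bounded loss. We ask whether that can happen and which property of the noise is responsible. For i.i.d. noise with covariance $V$ and a small step size $\eta$, we show that the largest speed on $b$-smooth losses bounded below is, to leading order and up to absolute constants,
$$\sqrt b\,\eta^{3/2}\min_{\sigma\ge0}\|V^{1/2}-\sigma I\|_F .$$
Neither the tail index nor the isotropic part of the noise contributes at this order. For isotropic noise the speed falls to $O(\eta^2\log(1/\eta))$, and skewed noise such as centered lognormal noise attains order $\eta^2$. Our upper bound is nonasymptotic, holds with high probability for nonincreasing schedules, and allows the noise law to depend on the past. The lower bounds use explicit trigonometric losses.

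## 1 Introduction

The distance of SGD from its initialization determines the region on which empirical and population gradients must be compared. Write $\Sigma_1=\sum_{t\le T}\eta_t$ and $\Sigma_2=\sum_{t\le T}\eta_t^2$. Gradient descent with initial gap $\Delta_0$ travels a squared distance of at most $2\Delta_0\Sigma_1$. Noise on a flat loss produces a squared distance of order $\Sigma_2$. One might expect SGD to obey the sum of these bounds.

The available guarantee contains their product. In the proof of their Theorem 3.3, Tong, Ikeda and Kawasumi (2026) show that under $\beta$-heavy-tailed noise, with probability $1-\delta$,
$$\max_{t\le T+1}\|w_t\|^2=O\Big((1+\Sigma_1)E_\beta\big(\log(e/\delta)+\Sigma_2\big)\Big),\qquad E_\beta:=\exp\big(2\log^{1/\beta}(T/\delta)\big).\tag{1}$$
For $1/\sqrt t$ decay, the factor $\Sigma_2$ is only logarithmic. Their analysis also covers cosine decay, for which $\Sigma_1\Sigma_2$ has order $\eta_0^3T^2$. In that case (1) permits the distance to grow linearly in time with no loss left to descend.

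We ask whether mean-zero noise can really do this, and which feature of the noise sets the speed. It can, and the relevant feature is the *anisotropy* of the covariance,
$$\mathcal A(V):=\min_{\sigma\ge0}\|V^{1/2}-\sigma I\|_F=\Big(\operatorname{tr}V-\tfrac1d(\operatorname{tr}V^{1/2})^2\Big)^{1/2}.$$

**Contributions.**

- We prove a high-probability radius bound in which $\Sigma_1\Sigma_2$ is multiplied only by an absolute constant times $b\mathcal A^2$ (Theorem 3.1).
- For every anisotropic covariance, we construct a loss that attains this term up to an absolute constant at small constant step sizes (Theorem 3.2). The construction also applies to cosine and slow polynomial decay.
- For isotropic covariance, we show that the next term of the bound is sharp in the step size, up to a logarithm (Theorem 3.3 and Corollary 3.4).

**Organization.** Section 2 gives the assumptions. Section 3 states the results and evaluates them for several schedules. The appendices contain the proofs.

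### 1.1 Related Work

**Bounds on the SGD trajectory.** Lei and Tang (2021), Li and Liu (2022) and Tong et al. (2026) bound the iterates in order to apply uniform convergence of gradients. Wu (2026) controls the maximal displacement under distance-dependent noise moments. These upper bounds use the size of the noise and do not distinguish isotropic from anisotropic covariance. We know of no earlier matching lower bound. Chaudhari and Soatto (2018) observed, in a diffusion model, that anisotropic noise creates probability currents in SGD.

**Noise-induced transport.** It is classical that two temperatures can drive motion in a periodic potential; see Magnasco and Stolovitzky (1998) and Reimann (2002). Asymmetric white noise can do the same (Łuczka, Bartussek and Hänggi, 1995). Our lower bounds use these mechanisms. What we add is the optimal order over all smooth losses, for the discrete algorithm and every covariance.

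**Entropy and coupling methods.** The upper bound builds on the free-energy description of diffusions (Jordan, Kinderlehrer and Otto, 1998) and the link between dissipation and distance (Aurell et al., 2012). Removing a discrepancy through an added drift follows Arnaudon, Thalmaier and Wang (2006). Our Gaussian coupling combines one-at-a-time replacement, as in Zhai (2018), with stochastic localization (Eldan, 2013). Eldan, Mikulincer and Zhai (2020) use related embeddings for central limit theorems.

## 2 Problem Setup

### 2.1 Notation

We condition on the training set and write $f:\mathbb R^d\to\mathbb R$ for the empirical risk. SGD is the recursion
$$w_1=0,\qquad w_{t+1}=w_t-\eta_t\big(\nabla f(w_t)+\epsilon_t\big),$$
where the noise is adapted to a filtration $(\mathcal F_t)$. The step sizes are deterministic and nonincreasing, with $0<\eta_t\le1/(2b)$. In addition to $\Sigma_1$, $\Sigma_2$ and $E_\beta$, we use
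$$\widetilde\Sigma_3:=\sum_{t\le T}\eta_t^3\log^2\frac{e}{b\eta_t}.$$
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the corresponding $L^2$ norms of random vectors and matrices. The positive constants $c,C$ are absolute, and $C_\beta$ depends only on $\beta$. Their values may change between lines.

### 2.2 Noise Model and Anisotropy

Let $\Psi_\beta(x)=\exp(\log^\beta(1+x))-1$ with $\beta>1$. The first assumption is the noise model of Tong et al. (2026).

**Assumption 2.1.** For every $t$, $\ \mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\Psi_\beta(\|\epsilon_t\|/K)\mid\mathcal F_{t-1}]\le1$.

Since $x^6\le C_\beta(1+\Psi_\beta(x))$, it implies $\mathbb E[\|\epsilon_t\|^6\mid\mathcal F_{t-1}]\le C_\beta K^6$. Let $V_t=\mathbb E[\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1}]$.

**Assumption 2.2.** There are deterministic $\sigma,\mathcal A\ge0$ such that $\|V_t^{1/2}-\sigma I\|_F\le\mathcal A$ almost surely for every $t$.

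This only introduces parameters, because $\sigma=0$ and $\mathcal A=C_\beta K$ always work. If $V_t\equiv V$, we may take $\sigma=\operatorname{tr}V^{1/2}/d$ and $\mathcal A=\mathcal A(V)$. Set
$$\bar K=K+\sqrt d\,\sigma,\qquad \Gamma=\begin{cases}\bar K^3/\sigma^2,&\sigma>0,\\ K,&\sigma=0.\end{cases}$$
In both cases $\Gamma\ge\bar K$.

**Assumption 2.3.** The gradient $\nabla f$ is $b$-Lipschitz, and $f(0)-\inf f\le\Delta_0<\infty$.

Our lower bounds apply in particular to finite datasets. If $\ell(w;z)=f(w)+\langle z,w\rangle$ and $\sum_iz_i=0$, then the empirical risk is $f$, and uniform sampling gives i.i.d. noise with covariance $\frac1n\sum_iz_iz_i^\top$.

## 3 Main Results

Assumption 2.1 is in force throughout this section.

### 3.1 High-Probability Bound on the Radius

**Theorem 3.1.** Suppose that Assumptions 2.2 and 2.3 hold and $b\Sigma_1\ge1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
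$$\max_{t\le T+1}\|w_t\|^2\le C\Sigma_1\big(\Delta_0+b\mathcal A^2\Sigma_2\big)+C_\beta\Gamma^2\Sigma_1\Big(b^2\widetilde\Sigma_3+\eta_1E_\beta\log^2\frac{eT}\delta\Big).\tag{2}$$

The four terms account for descent, anisotropy, non-Gaussianity and discretization, and fluctuations. Only the last contains the tail factor $E_\beta$. Unlike (1), the theorem requires no cap on $\eta_t\|\nabla f(w_t)\|$.

Bounding the distance through $\sum_t\eta_t\|\nabla f(w_t)\|^2$ cannot give (2). Even for a quadratic loss with isotropic noise, that sum has order $b\Sigma_2\operatorname{tr}V$. We instead show that SGD stays close to an isotropic Langevin diffusion pushed by a small extra force, and then use an entropy argument.

### 3.2 Matching Lower Bounds

**Theorem 3.2.** Suppose that $V_t\equiv V$ and $\mathcal A(V)>0$. There is $M=M(\beta,K,V)$ such that the following holds whenever $0<b\eta\le1/M$. There is a $b$-smooth trigonometric function $f$, depending only on $V,b,\eta$, with $\sup f-\inf f\le\eta\operatorname{tr}V$ and these properties.

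(i) If $\eta\le\eta_t\le2\eta$ for $m$ consecutive indices $t\le T$, then with probability at least $1-M/(bm\eta)$,
$$\max_{t\le T+1}\|w_t\|\ge c\sqrt b\,\mathcal A(V)\,m\eta^{3/2}.$$

(ii) If $\eta_t\equiv\eta$, then $\liminf_{T\to\infty}\|w_T\|/T\ge c\sqrt b\,\mathcal A(V)\eta^{3/2}$ almost surely.

In dimension two, $f$ is a rescaling of
$$F(x,y)=\sin(x+y)+\sin(3x-y)-\sin4x,\tag{3}$$
where $x$ is the noisier coordinate. When the covariance is isotropic, skewness still produces motion, at a lower order.

**Theorem 3.3.** Suppose that, for a unit vector $e$, the variables $\langle e,\epsilon_t\rangle$ have constant conditional variance $s^2>0$ and constant conditional third moment $m_3\ne0$. For every sufficiently small constant step size $\eta$, SGD on the $b$-smooth loss
$$f(w)=\tfrac12\eta s^2\cos\big(\langle e,w\rangle\sqrt{b/\eta}/s\big)$$
satisfies $\liminf_{T\to\infty}\|w_T\|/T\ge c\,b\eta^2|m_3|/s^2$ almost surely.

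Now fix a law for i.i.d. noise, with covariance $V\ne0$. Let $v(\eta)$ be the smallest number such that SGD with constant step size $\eta$ satisfies $\limsup_T\|w_T\|/T\le v(\eta)$ almost surely on every $b$-smooth loss bounded below.

**Corollary 3.4.** We have
$$c\,\mathcal A(V)\le\liminf_{\eta\downarrow0}\frac{v(\eta)}{\sqrt b\,\eta^{3/2}}\le\limsup_{\eta\downarrow0}\frac{v(\eta)}{\sqrt b\,\eta^{3/2}}\le C\,\mathcal A(V).$$
If $V$ is a multiple of the identity, then $v(\eta)=O(\eta^2\log(1/\eta))$. If, in addition, some projection of the noise has a nonzero third moment, then $v(\eta)=\Omega(\eta^2)$.

For example, noise with i.i.d. centered lognormal coordinates has speed $\eta^{2+o(1)}$. The bounded two-point noise $\pm(1,0)$ is faster, with speed of order $\eta^{3/2}$.

### 3.3 Learning-Rate Schedules

Table 1 gives the worst-case radius when $V_t\equiv V\neq0$. Here $\delta$ and $\Delta_0>0$ are fixed, $\eta_0$ is sufficiently small, and $T\to\infty$. The upper bounds follow from (2) and $E_\beta=T^{o(1)}$. For the lower bounds, apply Theorem 3.2(i) to the first half of the run in the first two rows, and to the second half in the last row.

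**Table 1.** Worst-case radius. Constants in the last row may depend on $a$.

| Schedule | Anisotropic noise: exact order | Isotropic noise: upper bound |
|---|---|---|
| $\eta_0$ | $\sqrt b\,\mathcal A(V)\eta_0^{3/2}T$ | $O(\eta_0^2\log(1/\eta_0)T)$ |
| $\frac{\eta_0}2(1+\cos\frac{\pi t}T)$, $t<T$ | $\sqrt b\,\mathcal A(V)\eta_0^{3/2}T$ | $O(\eta_0^2\log(1/\eta_0)T)$ |
| $\eta_0t^{-a}$, $0<a<\frac12$ | $\sqrt b\,\mathcal A(V)\eta_0^{3/2}T^{1-3a/2}$ | $T^{\max\{1-2a,(1-a)/2\}+o(1)}$ |

For these schedules, the product $\Sigma_1\Sigma_2$ in (1) is necessary, while its multiplier $E_\beta$ is not. For $1/\sqrt t$ and $1/t$ decay, $\Sigma_2$ is at most logarithmic, and we claim no improvement in rate.

## 4 Conclusion

Mean-zero gradient noise can carry SGD away at a constant speed on a bounded smooth loss. To leading order, the largest speed is determined up to absolute constants by the distance of $V^{1/2}$ from the multiples of the identity.

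Several questions remain. A logarithmic gap is left for skewed isotropic noise, and we do not determine the speed for symmetric isotropic noise. The remainder constant $\Gamma$ grows with the dimension and has not been optimized. Finally, our lower bounds use losses tuned to the step size, and they concern the radius. They do not show that generalization bounds derived from the radius are sharp.

# Appendix

Appendices A–C develop the tools for Theorem 3.1, which is proved in Appendix D. Appendix E proves the lower bounds and the corollary.

## A General Lemmas

**Lemma A.1** (Tong et al., 2026, Corollary C.2). Let $(X_i)$ be a finite martingale difference sequence in $\mathbb R^d$ with $\mathbb E\Psi_\beta(\|X_i\|/K_i)\le1$. With probability at least $1-\delta$,
$$\max_k\Big\|\sum_{i\le k}X_i\Big\|^2\le C_\beta\log(2/\delta)\,\big(\Psi_\beta^{-1}(2/\delta)\big)^2\sum_iK_i^2.$$

**Lemma A.2** (Filtering equation; Fujisaki, Kallianpur and Kunita, 1972). Let $\mathbb E\|X\|^6<\infty$ and $O_\gamma=\gamma X+\widetilde B_\gamma$, where $\widetilde B$ is an independent Brownian motion. Write $\mathbb E_\gamma$ and $\operatorname{Cov}_\gamma$ for conditioning on $(O_r)_{r\le\gamma}$. Then $\widehat W_\gamma=O_\gamma-\int_0^\gamma\mathbb E_rX\,dr$ is a Brownian motion in the filtration of $O$. For every polynomial $\phi$ of degree at most two,
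$$d\,\mathbb E_\gamma\phi(X)=\operatorname{Cov}_\gamma(\phi(X),X)\,d\widehat W_\gamma.$$

**Lemma A.3.** Let $\Xi_k\ge0$ be adapted to $(\mathcal G_k)$, with $\mathbb E[\Xi_k\mid\mathcal G_{k-1}]\le D_k$ for constants $D_k$. For any $\bar B>0$, with probability at least $1-\delta$,
$$\sum_k\min\{\Xi_k,\bar B\}\le2\sum_kD_k+\bar B\log(1/\delta).$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the conditional expectation of $\exp(\min\{\Xi_k/\bar B,1\})$ is at most $\exp(2D_k/\bar B)$. Iterate and apply Markov's inequality. ∎

## B Displacement of a Forced Langevin Diffusion

Let $f$ satisfy Assumption 2.3 and let $\tau\ge1/b$. Let $\theta:[0,\tau]\to[0,\infty)$ be a nonincreasing step function with initial value $\theta_0$. Let $W$ be a Brownian motion in some filtration, and let $a$ be progressively measurable with $\mathbb E\int_0^\tau\|a_s\|^2ds<\infty$. Define
$$Y_s=\int_0^sa_r\,dr+\int_0^s\sqrt{2\theta_r}\,dW_r,\qquad\mathcal E=\int_0^\tau\|a_s+\nabla f(Y_s)\|^2ds.$$
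Thus $\mathcal E$ is the energy of the force added to the gradient drift.

**Lemma B.1.** For every $s\le\tau$, $\ \mathbb E\|Y_s\|^2\le C\tau\big(\Delta_0+\mathbb E\mathcal E+d\theta_0\log(eb\tau)\big)$.

*Proof.* If $a$ is replaced by $a\mathbf 1_{\|a\|\le N}$, both sides converge as $N\to\infty$, because $\nabla f$ is Lipschitz. We may therefore assume that $a$ is bounded.

Let $h>0$ and let $\xi$ be an independent standard Gaussian vector. Write $p_s$ for the density of $\widehat Y_s=Y_s+h\xi$. Itô's formula applied to the Gaussian kernel gives
$$\partial_sp=-\nabla\cdot(pv),\qquad v=\bar a-\theta\nabla\log p,\qquad\bar a_s(y)=\mathbb E[a_s\mid\widehat Y_s=y].$$
The functions $p$ and $pv$ and their spatial derivatives have Gaussian decay, uniformly in $s$. Moreover, $|\log p|$ grows at most quadratically, and the Fisher information is at most $d/h^2$. These facts justify the integrations by parts below.

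With $H_s=-\int p_s\log p_s$, we have
$$\begin{aligned}\frac d{ds}\mathbb Ef(\widehat Y_s)-\theta_sH_s'&=\int p\,\langle v,\nabla f+\theta\nabla\log p\rangle=\int p\,\langle v,\nabla f+\bar a-v\rangle\\&\le\frac12\int p\|\nabla f+\bar a\|^2-\frac12\int p\|v\|^2.\end{aligned}\tag{4}$$
Jensen's inequality and smoothness give
$$\int p\|\nabla f+\bar a\|^2\le2\mathbb E\|\nabla f(Y_s)+a_s\|^2+2b^2dh^2.$$

Set $R^2=\max_s\mathbb E\|\widehat Y_s\|^2$. By the second mean value theorem, and because Gaussians maximize entropy at a given second moment, there is $s^*$ with
$$\int_0^\tau\theta_sH_s'\,ds=\theta_0(H_{s^*}-H_0)\le\frac{d\theta_0}2\log\frac{R^2}{dh^2}.$$
Also $\mathbb Ef(\widehat Y_0)\le f(0)+bdh^2/2$. Integrating (4) therefore yields
$$\int_0^\tau\!\!\int p\|v\|^2\le2\Delta_0+2\mathbb E\mathcal E+(b+2b^2\tau)dh^2+d\theta_0\log\frac{R^2}{dh^2}.$$

Since $\frac d{ds}\mathbb E\|\widehat Y_s\|^2=2\int p\langle y,v\rangle$, the Cauchy–Schwarz inequality gives $R\le h\sqrt d+(\tau\iint p\|v\|^2)^{1/2}$. Using $b\tau\ge1$, we obtain
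$$R^2\le4\tau(\Delta_0+\mathbb E\mathcal E)+8b^2\tau^2dh^2+2\tau d\theta_0\log\frac{R^2}{dh^2}.$$
If $\theta_0=0$, let $h\to0$. Otherwise take $h^2=\theta_0/(b^2\tau)$, so that
$$\log\frac{R^2}{dh^2}\le\frac{R^2}{4\tau d\theta_0}+\log(4b^2\tau^2),$$
and move $R^2/2$ to the left. The claim follows because $\mathbb E\|Y_s\|^2\le R^2$. ∎

**Lemma B.2.** If $U\ge\mathbb E\mathcal E$, then for every $s\le\tau$ and $\delta\in(0,1)$,
$$\mathbb P\Big(\mathcal E\le U,\ \|Y_s\|^2>C\tau\big(\Delta_0+U+\theta_0\log(1/\delta)+d\theta_0\log(eb\tau)\big)\Big)\le\delta.$$

*Proof.* Suppose that $A=\{\mathcal E\le U,\ \|Y_s\|>r\}$ has probability greater than $\delta$. The measure $\mathbb Q=\frac12\mathbb P+\frac12\mathbb P(\cdot\mid A)$ is equivalent to $\mathbb P$, with density at most $1/\delta$. By Girsanov's theorem, $W-\int u$ is a $\mathbb Q$-Brownian motion for some predictable $u$.

Put $u^N=u\mathbf 1_{\|u\|\le N}$ and $Z=\exp\big(\int\langle u^N,dW\rangle-\frac12\int\|u^N\|^2\big)$. Since $\mathbb E_{\mathbb P}Z=1$,
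$$\tfrac12\mathbb E_{\mathbb Q}\int\|u^N\|^2=\mathbb E_{\mathbb Q}\log Z\le\log\mathbb E_{\mathbb Q}Z\le\log(1/\delta).$$
Let $N\to\infty$. Under $\mathbb Q$, the process $Y$ has drift $a+\sqrt{2\theta}\,u$, and its expected energy is at most $2U+8\theta_0\log(1/\delta)$. Apply Lemma B.1 under $\mathbb Q$ and use $\mathbb E_{\mathbb Q}\|Y_s\|^2>r^2/2$. ∎

## C Gaussian Coupling of Isotropic Martingales

We first replace a single increment by a Gaussian one, in such a way that later Gaussian increments absorb the error.

**Lemma C.1.** Let $X$ have mean zero, covariance $\sigma^2I$ with $\sigma>0$, and $\mathbb E\|X\|^6\le L^6$. Let $G$ be a standard Gaussian vector, and let $B,B'$ be Brownian motions independent of $X,G$, respectively. The processes $(X+B_s)_{s\ge0}$ and $(\sigma G+B'_s)_{s\ge0}$ admit a coupling with
$$\|(X+B_s)-(\sigma G+B'_s)\|_2\le\frac{8L^3}{s+\sigma^2}\qquad\text{for all }s\ge0.$$

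*Proof.* Use Lemma A.2 with $\widetilde B_\gamma=\gamma B_{1/\gamma}$, so that $X+B_s=sO_{1/s}$. Put $m_\gamma=\mathbb E_\gamma X$, $Q_\gamma=\mathbb E_\gamma XX^\top$ and $A_\gamma=Q_\gamma-m_\gamma m_\gamma^\top$. Then $dm=A\,d\widehat W$.

Since $\|\operatorname{Cov}_\gamma(XX^\top,X)\|_F^2\le\mathbb E_\gamma\|X\|^6$, Itô's isometry gives $\|Q_\gamma-\sigma^2I\|_2^2\le\gamma L^6$. The drift of $\|m\|^4$ is at most $6\|m\|^2\|A\|_F^2\le6\mathbb E_\gamma\|X\|^6$, so $\mathbb E\|m_\gamma\|^4\le6\gamma L^6$. It follows that
$$\|A_\gamma-\sigma^2I\|_2\le4L^3\sqrt\gamma,\qquad\|m_\gamma-\sigma^2\widehat W_\gamma\|_2\le3L^3\gamma.$$
As $\|O_\gamma-\widehat W_\gamma\|_2\le L\gamma$ and $\sigma\le L$, we get $\|m_\gamma-\sigma^2O_\gamma\|_2\le4L^3\gamma$.

We have $\mathbb E\langle m_\gamma,O_\gamma\rangle=d\sigma^2\gamma$ and $\mathbb E\|O_\gamma\|^2=d\gamma(1+\sigma^2\gamma)$. The scalar multiple of $O_\gamma$ closest to $m_\gamma$ in $L^2$ therefore has coefficient $c_\gamma=\sigma^2/(1+\sigma^2\gamma)$. Hence $e_\gamma=m_\gamma-c_\gamma O_\gamma$ satisfies $\|e_\gamma\|_2\le4L^3\gamma$.

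Let $O'$ solve $dO'=c_\gamma O'\,d\gamma+d\widehat W$ with $O'_0=0$. This linear equation is the one satisfied by $O$ when $X$ is Gaussian. Thus $(sO'_{1/s})_s$, extended continuously to $s=0$, has the law of $(\sigma G+B'_s)_s$. Moreover,
$$O_\gamma-O'_\gamma=\int_0^\gamma\frac{1+\sigma^2\gamma}{1+\sigma^2r}\,e_r\,dr.$$
For $\gamma\le\sigma^{-2}$, this has $L^2$ norm at most $4L^3\gamma^2$, which proves the claim for $s\ge\sigma^2$. For $s<\sigma^2$, each process has $L^2$ norm at most $\sqrt{2d}\,\sigma\le\sqrt2L$, which suffices. ∎

**Proposition C.2.** Let $X_1,\dots,X_m$ be martingale differences with conditional covariance $\sigma^2I$, where $\sigma>0$, and conditional sixth moments at most $L^6$. Suppose that $0<\eta_j\le\bar\eta\le1/b$ and $\sum_j\eta_j\le1/b$. There is a coupling with i.i.d. standard Gaussian vectors $g_j$ such that
$$\max_{t\le m}\Big\|\sum_{j\le t}\eta_j(X_j-\sigma g_j)\Big\|_2\le\frac{8L^3}{\sigma^2}\,\bar\eta\Big(2+\log\frac1{b\bar\eta}\Big).$$

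*Proof.* Let $\nu_j$ be the law of $(X_1,\dots,X_j,\sigma g_{j+1},\dots,\sigma g_m)$ with the Gaussian vectors independent of the $X_i$. To couple $\nu_j$ with $\nu_{j-1}$, keep the first $j-1$ coordinates equal. Conditionally on them, apply Lemma C.1 to $\eta_jX_j$, and read the two processes at the times $\sigma^2\sum_{j<i\le t}\eta_i^2$ for $t\ge j$.

Fix $t$ and put $S_j=\sum_{i=j}^t\eta_i^2$. For $j\le t$, the two weighted partial sums at time $t$ differ in $L^2$ by at most $8L^3\eta_j^3/(\sigma^2S_j)$. For $j>t$, they agree.

Glue these $m$ couplings and use the triangle inequality. Since $\eta_j^2=S_j-S_{j+1}$, $\eta_j\le\min\{\bar\eta,\sqrt{S_j}\}$ and $S_1\le\bar\eta/b$,
$$\sum_{j\le t}\frac{\eta_j^3}{S_j}\le\int_0^{\bar\eta/b}\min\Big\{\frac{\bar\eta}x,\frac1{\sqrt x}\Big\}dx=\bar\eta\Big(2+\log\frac1{b\bar\eta}\Big).\qquad∎$$

Both constructions can be performed conditionally on an additional random vector, by including that vector in every conditioning.

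## D Proof of the Upper Bound

*Proof of Theorem 3.1.*

**Step 1: separating the isotropic part.** Suppose that $\sigma>0$. Adjoin to $\mathcal F_t$ fresh standard Gaussian vectors $g'_1,\dots,g'_t$. Let $\Pi_t$ project onto the eigenspaces of $V_t$ with eigenvalues below $\sigma^2/4$, and set
$$X_t=\sigma V_t^{-1/2}(I-\Pi_t)\epsilon_t+\sigma\Pi_tg'_t,$$
with the inverse taken on the range of $I-\Pi_t$. These are martingale differences with conditional covariance $\sigma^2I$. Since $\|X_t\|\le2\|\epsilon_t\|+\sigma\|g_t'\|$, their conditional sixth moments are at most $C_\beta\bar K^6$. If $\lambda_i$ are the eigenvalues of $V_t^{1/2}$, then
$$\mathbb E[\|\epsilon_t-X_t\|^2\mid\mathcal F_{t-1}]=\sum_{\lambda_i\ge\sigma/2}(\lambda_i-\sigma)^2+\sum_{\lambda_i<\sigma/2}(\lambda_i^2+\sigma^2)\le5\mathcal A^2.\tag{5}$$
If $\sigma=0$, take $X_t=0$. The final bound in (5) still holds, and the vectors $g_t$ below can be drawn independently of everything else.

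**Step 2: constructing a Brownian motion.** Let $\tau_t=\sum_{j\le t}\eta_j$ for $t\ge0$, and call these the grid times. Define
$$n(s)=\max\{t:\tau_t\le s\},\qquad\bar w_s=w_{n(s)+1},\qquad\theta_s=\sigma^2\eta_t/2\ \text{ on }[\tau_{t-1},\tau_t).$$
Partition $\{1,\dots,T\}$ greedily into consecutive blocks $J_k$ with total step size in $[1/(2b),1/b]$. The last block may be shorter. Let $[s_{k-1},s_k]$ be the time interval of $J_k$, and let $\bar\eta_k$ be its first step size.

For each block, apply Proposition C.2 conditionally on the pairs $(\epsilon_t,X_t)$ from earlier blocks. Using fresh randomness, draw $(g_t)_{t\in J_k}$ from the resulting conditional law given those pairs and $(X_t)_{t\in J_k}$. Insert independent Brownian bridges to obtain a path $W$ with $W_{\tau_t}-W_{\tau_{t-1}}=-\sqrt{\eta_t}\,g_t$.

Let $\mathcal G_k$ be generated by the pairs $(\epsilon_t,X_t)$ and the path $W$ through block $k$. Given the earlier pairs, the earlier part of $W$ is independent of future noise. Hence the increments of $W$ on block $k$ form a Brownian motion independent of $\mathcal G_{k-1}$. It follows that $W$ is a Brownian motion in the filtration that equals $\mathcal G_{k-1}\vee\sigma(W_r:r\le s)$ for $s\in[s_{k-1},s_k)$. This filtration reveals the SGD noise of a block only at the end of that block.

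For $s\in[s_{k-1},s_k]$, set
$$N_s^k=\sum_{j\in J_k,\ j\le n(s)}\eta_j\epsilon_j+\int_{s_{k-1}}^s\sqrt{2\theta}\,dW.$$
This is the sum of $\sum\eta_j(\epsilon_j-X_j)$, of $\sum\eta_j(X_j-\sigma g_j)$, and of the stochastic integral over $[\tau_{n(s)},s]$. Write $\chi(\eta)=\eta^2(2+\log\frac1{b\eta})^2$. By (5) and Proposition C.2,
$$\mathbb E[\|N_s^k\|^2\mid\mathcal G_{k-1}]\le D_k:=15\mathcal A^2\sum_{t\in J_k}\eta_t^2+C_\beta\Gamma^2\chi(\bar\eta_k).\tag{6}$$
The function $\chi$ is increasing on $(0,1/b]$, so $\chi(\bar\eta_{k+1})\le2b\sum_{t\in J_k}\eta_t\chi(\eta_t)$. Also $b\chi(\eta_1)\le4\eta_1$. Therefore
$$b\sum_kD_k\le15b\mathcal A^2\Sigma_2+C_\beta\Gamma^2(\eta_1+b^2\widetilde\Sigma_3).\tag{7}$$

**Step 3: following SGD with a forced diffusion.** On block $k$, let $Z^k$ solve
$$dZ^k=-\nabla f(Z^k)\,ds+\sqrt{2\theta}\,dW,\qquad Z^k_{s_{k-1}}=\bar w_{s_{k-1}}.$$
Then
$$\bar w_s-Z_s^k=-\int_{s_{k-1}}^s\big(\nabla f(\bar w_r)-\nabla f(Z_r^k)\big)dr+(s-\tau_{n(s)})\nabla f(\bar w_s)-N_s^k.$$
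The block has length at most $1/b$. At each of its grid times $s$, the Gronwall and Cauchy–Schwarz inequalities give
$$\|\bar w_s-Z_s^k\|^2\le C\Big(\|N_s^k\|^2+b\int_{s_{k-1}}^{s_k}\|N_r^k\|^2dr+b\sum_{t\in J_k}\eta_t^3\|\nabla f(w_t)\|^2\Big).\tag{8}$$

Smoothness and $b\eta_t\le1$ imply
$$f(w_{t+1})\le f(w_t)-\tfrac{\eta_t}2\|\nabla f(w_t)\|^2+\tfrac{\eta_t}2\|\epsilon_t\|^2.$$
Subtract $\inf f$, multiply by the nonincreasing weights $2\eta_t^2$, and sum. This gives
$$\sum_t\eta_t^3\|\nabla f(w_t)\|^2\le2\eta_1^2\Delta_0+\sum_t\eta_t^3\|\epsilon_t\|^2.\tag{9}$$

Let $z_0=0$ and $z_k=\bar w_{s_k}-Z^k_{s_k}$. On block $k$, define
$$Y_s=Z_s^k-\big(1-2b(s-s_{k-1})\big)_+z_{k-1}.$$
The process $Y$ is continuous, because all blocks but the last have length at least $1/(2b)$. It is adapted, because $z_{k-1}$ is $\mathcal G_{k-1}$-measurable. It therefore has the form considered in Appendix B, with $\tau=\Sigma_1$.

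The added force $a+\nabla f(Y)$ has norm at most $3b\|z_{k-1}\|$ during the first $1/(2b)$ time units of block $k$, and vanishes afterwards. By (8) and (9),
$$\mathcal E\le\tfrac92b\sum_k\|z_k\|^2\le C\Big(\Delta_0+b\sum_k\Xi_k\Big),\tag{10}$$
where
$$\Xi_k=\|N^k_{s_k}\|^2+b\int_{s_{k-1}}^{s_k}\|N_r^k\|^2dr+b\sum_{t\in J_k}\eta_t^3\|\epsilon_t\|^2.$$
After enlarging $C_\beta$ in (6), we have $\mathbb E[\Xi_k\mid\mathcal G_{k-1}]\le3D_k$.

**Step 4: concentration.** Each block has $\sum_{t\in J_k}\eta_t^2\le\eta_1/b$. Apply Lemma A.1 to its noise and the Gaussian maximal inequality to its stochastic integral, each with failure probability $\delta/(4T)$. Note that $(\Psi_\beta^{-1}(8T/\delta))^2\le C_\beta E_\beta$, and that each $\eta_t\epsilon_t$ is a difference of two partial sums. With probability at least $1-\delta/2$, for all $k$,
$$\max\Big\{\sup_s\|N_s^k\|^2,\ \Xi_k\Big\}\le\bar B:=C_\beta\bar K^2\frac{\eta_1}bE_\beta\log\frac{eT}\delta.\tag{11}$$
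By Lemma A.3 and (7), with probability at least $1-3\delta/4$, both (11) holds and the right side of (10) is at most
$$U:=C(\Delta_0+b\mathcal A^2\Sigma_2)+C_\beta\Gamma^2\Big(b^2\widetilde\Sigma_3+\eta_1E_\beta\log^2\frac{eT}\delta\Big).$$
We choose the constants so that also $U\ge\mathbb E\mathcal E$ and $U\ge b\bar B$.

Apply Lemma B.2 at each of the $T$ positive grid times, with failure probability $\delta/(4T)$. Its two logarithmic terms are at most $CU$, since $d\theta_0\le\bar K^2\eta_1$ and $b\Sigma_1\le T$. With total probability at least $1-\delta$, we thus have $\|Y_s\|^2\le C\Sigma_1U$ at all grid times. On the same event, (8)–(11) give $\|\bar w_s-Y_s\|^2\le CU/b\le C\Sigma_1U$ at those times. This proves (2). ∎

## E Proofs of the Lower Bounds

For $F$ in (3), define
$$\mathsf L_{\rho,\alpha}=\partial_x^2+\rho\,\partial_y^2-\alpha\nabla F\cdot\nabla.$$

**Lemma E.1.** There is an absolute $\alpha_0\in(0,1/14]$ with the following property. For $\rho\in[0,1]$ and $\alpha\in[0,\alpha_0]$, there is a periodic function $\phi_{\rho,\alpha}$ such that
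$$\mathsf L_{\rho,\alpha}(x+\phi_{\rho,\alpha})\ge\tfrac15\alpha^3(1-\rho)\quad\text{everywhere}.$$
Moreover, $\|\phi_{\rho,\alpha}\|_{C^3}\le C$ and $\|\phi_{\rho,\alpha}-\phi_{\rho,\alpha'}\|_\infty\le C|\alpha-\alpha'|$.

*Proof.* For $k\in\mathbb Z^2$, put $q(k)=k_x^2+\rho k_y^2$. Let $\mathsf R$ divide the Fourier coefficient at $k\ne0$ by $q(k)$ and annihilate constants. Write $[u]$ for the mean of a periodic function, and define
$$\mathsf T_\rho u=-\nabla F\cdot\nabla\mathsf Ru,\qquad u_0=-\partial_xF,\qquad u_{j+1}=\mathsf T_\rho u_j.$$
Since $\mathsf L_{\rho,\alpha}\mathsf Ru=[u]-u+\alpha\mathsf T_\rho u$, we have, whenever the terms are defined,
$$\mathsf L_{\rho,\alpha}\Big(x+\sum_{j=0}^J\alpha^{j+1}\mathsf Ru_j\Big)=\sum_{j=0}^J\alpha^{j+1}[u_j]+\alpha^{J+2}u_{J+1}.\tag{12}$$

*The first three means.* Write $F=\sum_{j=1}^3\sin\psi_j$, where $\psi_j=k_j\cdot(x,y)$ and
$$k_1=(1,1),\qquad k_2=(3,-1),\qquad k_3=(-4,0).$$
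These vectors sum to zero. Their values of $q$ are $q_1=1+\rho$, $q_2=9+\rho$ and $q_3=16$. With $(a_1,a_2,a_3)=(1/q_1,\,3/q_2,\,-1/4)$,
$$u_1=-\sum_{i,j}a_j(k_i\cdot k_j)\cos\psi_i\sin\psi_j.$$
In particular, $[u_0]=[u_1]=0$. For $\{i,j,l\}=\{1,2,3\}$, the coefficient of $\sin\psi_l$ in $u_1$ is $\gamma_l=\frac12(k_i\cdot k_j)(a_i+a_j)$. Explicitly,
$$\gamma_1=\frac32-\frac{18}{q_2},\qquad\gamma_2=\frac12-\frac2{q_1},\qquad\gamma_3=\frac1{q_1}+\frac3{q_2}.$$
Consequently,
$$[u_2]=-\frac12\sum_l\frac{\gamma_l\|k_l\|^2}{q_l}=\frac{56-8q_1-4q_2}{2q_1q_2}=\frac{6(1-\rho)}{(1+\rho)(9+\rho)}\ge\frac3{10}(1-\rho).\tag{13}$$

*The case $\rho\le1/2$.* Take $\phi_{\rho,\alpha}=\sum_{j\le2}\alpha^{j+1}\mathsf Ru_j$. The frequencies involved are sums of at most three of the vectors $\pm k_i$. Their first coordinates come from $\pm1,\pm3,\pm4$, so such a sum has first coordinate zero only when it is the zero vector. Hence $q\ge1$ at every nonzero frequency used, and $\mathsf Ru_0,\mathsf Ru_1,\mathsf Ru_2,u_3$ are bounded in $C^3$ uniformly in $\rho$. For small $\alpha_0$, the claim follows from (12), (13) and $1-\rho\ge1/2$.

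*The case $\rho>1/2$.* Use the norm $\|u\|_*=\sum_k(1+\|k\|)|\widehat u(k)|$. Here $q(k)\ge\|k\|^2/2$ and $|q(k)^{-1}-\|k\|^{-2}|\le2(1-\rho)\|k\|^{-2}$. Thus, for an absolute $N$,
$$\|\mathsf Ru\|_{C^3}\le N\|u\|_*,\qquad\|\mathsf T_\rho\|_{*\to*}\le N,\qquad\|\mathsf T_\rho-\mathsf T_1\|_{*\to*}\le N(1-\rho).$$
For $\alpha\le1/(2N)$, the series $\phi_{\rho,\alpha}=\sum_{j\ge0}\alpha^{j+1}\mathsf Ru_j$ converges and has the stated regularity. By (12), $\Phi=x+\phi_{\rho,\alpha}$ satisfies $\mathsf L_{\rho,\alpha}\Phi=\sum_j\alpha^{j+1}[u_j]$.

At $\rho=1$, the function $e^{-\alpha F}\mathsf L_{1,\alpha}\Phi=\nabla\cdot(e^{-\alpha F}\nabla\Phi)$ has mean zero. The constant $\sum_j\alpha^{j+1}[u_j]$ then vanishes for all small $\alpha$, so every $[u_j]$ vanishes at $\rho=1$. For general $\rho>1/2$, it follows that
$$|[u_j]|\le\|(\mathsf T_\rho^j-\mathsf T_1^j)u_0\|_*\le jN^j\|u_0\|_*(1-\rho).$$
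The terms with $j\ge3$ total at most $C\alpha^4(1-\rho)$ in absolute value. Now (13) proves the claim for small $\alpha_0$. ∎

*Proof of Theorem 3.2.* Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $V^{1/2}$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Pair each $i\le d/2$ with $i'=d+1-i$. A median $\bar\sigma$ of the eigenvalues lies between the two values in every pair. Hence
$$A^2:=\sum_{i\le d/2}(\sigma_i-\sigma_{i'})^2\ge\sum_{j\le d}(\sigma_j-\bar\sigma)^2\ge\mathcal A(V)^2.$$
From now on, sums over $i$ include only pairs with $\sigma_i>\sigma_{i'}$. Set
$$\rho_i=\frac{\sigma_{i'}^2}{\sigma_i^2},\qquad r_i=\sigma_i\sqrt{\frac\eta b},\qquad\zeta^i(w)=\frac{(\langle e_i,w\rangle,\langle e_{i'},w\rangle)}{r_i},\qquad f(w)=\frac{\alpha_0\eta}2\sum_i\sigma_i^2F(\zeta^i(w)).$$
The planes are orthogonal and $\|\nabla^2F\|_{\rm op}\le28$, so $f$ is $b$-smooth. Its oscillation is at most $3\alpha_0\eta\operatorname{tr}V\le\eta\operatorname{tr}V$.

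For $t$ in the given window, put
$$h_t=\frac{b\eta_t^2}{2\eta}\in\Big[\frac{b\eta}2,\,2b\eta\Big],\qquad\alpha_t=\frac{\alpha_0\eta}{\eta_t}\in\Big[\frac{\alpha_0}2,\,\alpha_0\Big].$$
The increment of $\zeta^i(w_t)$ has conditional mean $-h_t\alpha_t\nabla F$ and conditional covariance $2h_t\operatorname{diag}(1,\rho_i)$. Its conditional third absolute moment is at most $M_1(b\eta)^{3/2}$. Here and below, $M_1$ denotes constants depending only on $\beta,K,V$.

Let $\Phi_{i,t}=x+\phi_{\rho_i,\alpha_t}$. Taylor's formula and Lemma E.1 give
$$\mathbb E\big[\Phi_{i,t}(\zeta^i(w_{t+1}))-\Phi_{i,t}(\zeta^i(w_t))\mid\mathcal F_{t-1}\big]\ge cb\eta(1-\rho_i)-M_1(b\eta)^{3/2}.$$
Define $\omega_i=(\sigma_i-\sigma_{i'})/A$ and $\Theta_t(w)=\sum_i\omega_ir_i\Phi_{i,t}(\zeta^i(w))$. Since $\sigma_i(1-\rho_i)\ge\sigma_i-\sigma_{i'}$,
$$\mathbb E[\Theta_t(w_{t+1})-\Theta_t(w_t)\mid\mathcal F_{t-1}]\ge c\sqrt b\,A\eta^{3/2}-M_1b\eta^2.\tag{14}$$

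We use three further properties of $\Theta_t$.

- It is $C$-Lipschitz, because $\sum_i\omega_i^2=1$ and the planes are orthogonal.
- It differs from $\langle e,w\rangle$ by at most $M_1\sqrt{\eta/b}$, where $e=\sum_i\omega_ie_i$ is a unit vector.
- Over the window, $\sum_t\|\Theta_{t+1}-\Theta_t\|_\infty\le M_1\sqrt{\eta/b}$, because $\alpha_t$ is monotone.

If the window starts at $t_0$, summing (14) therefore yields
$$\langle e,w_{t_0+m}-w_{t_0}\rangle\ge m\big(c\sqrt b\,A\eta^{3/2}-M_1b\eta^2\big)-M_1\sqrt{\eta/b}+\mathcal M_m,\tag{15}$$
where $\mathcal M$ is a martingale whose increments have variance at most $C\eta^2\operatorname{tr}V$.

Part (i) is trivial unless $bm\eta\ge M$. In that case, for large $M$, each negative term in (15) is at most a quarter of the leading term. By Chebyshev's inequality, the same holds for $|\mathcal M_m|$ except with probability $M/(bm\eta)$. Since $2\max_t\|w_t\|\ge\|w_{t_0+m}-w_{t_0}\|$, this proves (i). For (ii), take $t_0=1$ and use $\mathcal M_m/m\to0$ almost surely. ∎

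*Proof of Theorem 3.3.* Replacing $e$ by $-e$ leaves $f$ unchanged, so assume that $m_3<0$. Put
$$r=s\sqrt{\eta/b},\qquad h=b\eta/2,\qquad\kappa=|m_3|/s^3,\qquad\zeta_t=\langle e,w_t\rangle/r.$$
With $F_0=\cos$, the recursion becomes
$$\zeta_{t+1}-\zeta_t=-hF_0'(\zeta_t)-\sqrt{2h}\,\langle e,\epsilon_t\rangle/s.$$
Let $\mathsf LG=G''-F_0'G'$. If the derivatives of $G$ of orders one to four are bounded, Taylor's formula gives
$$\mathbb E[G(\zeta_{t+1})-G(\zeta_t)\mid\mathcal F_{t-1}]=h(\mathsf LG+\iota G''')(\zeta_t)+O(h^2),\qquad\iota=\frac{\kappa\sqrt{2h}}3.\tag{16}$$
The implicit constant depends only on those bounds and on $\beta,K,s$.

Choose $\Phi$ with $\Phi'=e^{F_0}$, so that $\mathsf L\Phi=0$. Let $\bar c=[(F_0')^2]/[e^{-F_0}]>0$. The periodic function $\bar ce^{-F_0}-F_0''-(F_0')^2$ has mean zero, so it has a periodic primitive $P$. Choose $\Phi_1$ with $\Phi_1'=e^{F_0}P$. Then $\mathsf L\Phi_1=\bar c-\Phi'''$.

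For $G=\Phi+\iota\Phi_1$, the right side of (16) equals $h\iota\bar c+O(h^2)$. For small $\eta$, this is at least $c\kappa(b\eta)^{3/2}$, and $G$ is $3$-Lipschitz. The martingale strong law gives $\liminf_T|\zeta_T|/T\ge c\kappa(b\eta)^{3/2}$ almost surely. Multiplying by $r$ proves the theorem. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.1 with $\sigma=\operatorname{tr}V^{1/2}/d$, $\mathcal A=\mathcal A(V)$ and $\delta=T^{-2}$. Since $\beta>1$, we have $E_\beta=T^{o(1)}$. Dividing (2) by $T^2$ and using the Borel–Cantelli lemma gives
$$v(\eta)\le C\sqrt b\,\mathcal A(V)\eta^{3/2}+C_\beta\Gamma b\eta^2\log\frac e{b\eta}.$$
The lower bounds are Theorems 3.2(ii) and 3.3. ∎
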